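# Comparing Many Probabilistic Classifiers: The Braid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing probability forecasts for a binary outcome are often ranked in two displays, one of receiver operating characteristic (ROC) curves and one of Murphy curves. For two calibrated forecasts, the displays are known to have equally many crossings. We ask how far this agreement extends to $k$ calibrated forecasts whose curves have finitely many transversal crossings and no triple crossings. The two displays then trace the same braid, and the Murphy diagram arises from the ROC diagram by a local move on three curves that acts in one direction only. For three forecasts, this rule characterizes the pairs of crossing patterns that can occur. For many forecasts it has no simple completion. It is insufficient when $k\ge34$, no inspection of subsets of bounded size decides whether a pair of patterns can occur, and the decision problem is hard for the existential theory of the reals, hence NP-hard. Moreover, for infinitely many $k$ there are an ROC pattern and a Murphy pattern that each arise from $O(k^5)$ observations, and that arise together only from doubly exponentially many.

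## 1 Introduction

Forecast comparisons rarely end with one method beating all others for every user. ROC curves cross, and so do Murphy curves, which plot the expected loss of a decision maker against the cost–loss parameter $\theta$ (Ehm et al., 2016). The crossings show where the ranking of the competitors changes.

Dimitriadis et al. (2023) place both displays in a triptych of diagnostic graphics, and they support this choice with a theorem: for two calibrated forecasts, the ROC curves and the Murphy curves cross equally often. A typical triptych contains more than two forecasts, and then its panels can disagree. In Table 1, forecast $B$ has the highest hit rate at every false alarm rate between 0.18 and 0.32, and it is never worse than both rivals. In the Murphy diagram $B$ is never the best, and it is the worst for $4/9<\theta<5/9$. Yet any two of the curves cross exactly once in each display.

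**Table 1.** Three calibrated forecasts for ten events and ten non-events.

| Forecast | Non-events given 0 | Events given 1 | Value otherwise | Murphy curve |
|---|---|---|---|---|
| $A$ | 6 | 1 | 9/13 | $\min\{0.4\,\theta,\ 0.9(1-\theta)\}$ |
| $B$ | 5 | 5 | 1/2 | $\min\{0.5\,\theta,\ 0.5(1-\theta)\}$ |
| $C$ | 1 | 6 | 4/13 | $\min\{0.9\,\theta,\ 0.4(1-\theta)\}$ |

This article studies which pairs of crossing patterns calibrated forecasts can produce. Under a regularity condition, every disagreement between the displays is composed of steps like the one in Table 1, all taken in the same direction. For three forecasts there is no further restriction. For many forecasts there are further restrictions, and they are as difficult to decide as the solvability of systems of real polynomial inequalities. This holds even if any two curves cross at most once.

The duality between ROC space and cost space is developed by Drummond and Holte (2006). Provost and Fawcett (2001) showed that only classifiers on the joint ROC convex hull can be optimal, which explains why $B$ loses its lead. Delong and Wüthrich (2026) have carried the crossing theorem over to the Lorenz and Murphy curves of two mean-calibrated predictors. In geometry, Dobbins et al. (2014) show that any single pattern of common tangents can be realized by convex bodies, and that algebraic obstructions appear for polygons with a bounded number of vertices. Our obstructions need no such bound, as they come from prescribing two dual patterns at once. To our knowledge, this joint problem has not been treated for more than two forecasts.

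Section 2 defines crossing patterns. Section 3 presents the rule that links them, and Section 4 its limits. Section 5 discusses what remains open. Formal statements and all proofs are in Appendix A.

## 2 Crossing patterns record how rankings change

### 2.1 ROC and Murphy curves under calibration

Let $Y$ be a binary outcome with $\pi=\mathbb P(Y=1)\in(0,1)$. A forecast $X$ is *calibrated* if $\mathbb P(Y=1\mid X)=X$. Write $F$ for its distribution function and $Q$ for its quantile function, and put
$$
L(c)=\int_0^c Q(u)\,du,\qquad G(\theta)=\int_0^\theta F(x)\,dx .
$$
By the proof of Lemma 1 in Dimitriadis et al. (2023), the ROC curve and the Murphy curve of a calibrated forecast are
$$
c\mapsto\Big(1-\frac{c-L(c)}{1-\pi},\ 1-\frac{L(c)}{\pi}\Big)
\qquad\text{and}\qquad
\theta\mapsto 2\theta(1-\pi)-2G(\theta). \tag{2.1}
$$
Thus the ROC curve is an affine image of the graph of $L$, and small values of $L$ and of $-G$ are desirable. Young's inequality states that
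$$
L(c)+G(\theta)\ge c\theta , \tag{2.2}
$$
with equality exactly on the monotone curve $\Gamma=\{(c,\theta)\in[0,1]^2: F(\theta-)\le c\le F(\theta)\}$.

Every continuous convex function with $L(0)=0$, $L(1)=\pi$ and slopes in $[0,1]$ belongs to a calibrated forecast. Any number of these can be realized for the same outcome, by making the forecasts conditionally independent given $Y$.

By a *data set of size $N$* we mean the uniform distribution on $N$ cases, together with forecasts that are calibrated under it. Recalibration by the pool-adjacent-violators algorithm produces forecasts of this kind.

### 2.2 Patterns

Consider a diagram of distinct continuous functions $f_1,\dots,f_k$ on $[0,1]$, where smaller is better. We call it *simple* if two conditions hold.

- The zeros of each $f_i-f_j$ consist of finitely many interior points at which the sign changes, called *crossings*, and possibly intervals $[0,\alpha]$ and $[\beta,1]$, called *end ties*. An end tie may be a single point.
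- No third graph passes through a crossing.

Within an end tie, we order the two functions as they are ordered where they separate. This rule is lexicographic, and so it yields a ranking away from the crossings.

At a crossing, the occupants of two adjacent places $a$ and $a+1$ are exchanged, and we record the letter $s_a$. The *pattern* of the diagram consists of the initial ranking and the resulting word. We identify words that differ by *commutations* $s_as_b=s_bs_a$, where $|a-b|\ge2$.

We use the following standard observation throughout.

> **(P)** A pattern is determined by the initial ranking and the *lists* that give, for each curve, the curves it crosses, in order.

Indeed, two orderings of the crossings with the same lists are linked by exchanges of neighbouring crossings that have no curve in common.

The *ROC pattern* of calibrated forecasts $X_1,\dots,X_k$ is the pattern of $L_1,\dots,L_k$. By (P), it can be read from the usual plot by following each ROC curve from $(1,1)$ to $(0,0)$. The *Murphy pattern* is the pattern of the Murphy curves.

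A *contact* of $X_i$ and $X_j$ is a point $(c,\theta)\in\Gamma_i\cap\Gamma_j\cap(0,1)^2$ with $L_i(c)=L_j(c)$. At a contact, the two ROC curves share both a point and a supporting line. The forecasts are *regular* if both diagrams are simple and there are no contacts. A pair $(R,M)$ of patterns is *attainable* if regular calibrated forecasts have ROC pattern $R$ and Murphy pattern $M$.

## 3 Flips lead from the ROC diagram to the Murphy diagram

In Table 1 the ROC word is $s_1s_2s_1$ and the Murphy word is $s_2s_1s_2$. In general, a *flip* is the replacement
$$
s_a\,s_{a+1}\,s_a\ \longrightarrow\ s_{a+1}\,s_a\,s_{a+1} \tag{3.1}
$$
of three consecutive letters. A pair $(R,M)$ is *admissible* if the initial rankings agree and $M$ arises from $R$ by commutations and flips.

If (3.1) is allowed in both directions, the resulting classes of words are the *positive braids*. For words that exchange each pair exactly once, the directed relation is a higher Bruhat order of Manin and Schechtman (1989).

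**Fact 1.** *For regular calibrated forecasts, the ROC pattern and the Murphy pattern form an admissible pair. In particular, they represent the same positive braid.*

This is Theorem 3 in the Appendix. Flips preserve the number of crossings of each pair of forecasts, so in the regular case we recover the known equality. Fact 1 says more. For example, $s_1^2s_2^2$ and $s_2^2s_1^2$ have the same pairwise crossing numbers, but no flip applies to either word, and so they do not form an attainable pair.

The direction of (3.1) also has a practical meaning. Each flip moves one crossing down the leaderboard by one place. Hence, for every $r$, the Murphy diagram has at most as many exchanges within the top $r$ places as the ROC diagram.

The next fact summarizes Theorem 4.

**Fact 2.** *Every single flip, within any pattern, gives an attainable pair. For three forecasts, every admissible pair is attainable.*

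Thus the braid and the initial ranking account for all features of a pattern on which the two displays of regular calibrated forecasts must agree.

## 4 Together, the two diagrams detect straight lines

Facts 1 and 2 suggest that every admissible pair might be attainable. The following scenario shows where this hope fails.

Let $A$, $B$ and $C$ behave as in Table 1, and let a fourth forecast $D$ dominate them. On the range where $B$ beats $A$ and $C$ in the ROC diagram, a straight line must then fit between the ROC curves of $B$ and $D$ (Lemma 6). Now take $n$ such groups of four, and let the $n$ corridors between their curves $B$ and $D$ cross in a prescribed way. The corridors may bend, but the lines inside them cannot. The pattern must therefore respect the incidence theorems of plane geometry, such as that of Pappus.

Theorems 7 and 8 turn this observation into lower bounds.

**Fact 3.** *For $k\ge34$ forecasts, some admissible pairs are not attainable. Attainability cannot be decided by inspecting subsets of bounded size, and deciding it is $\exists\mathbb R$-hard. For infinitely many $k$, there are patterns that separately need only $O(k^5)$ cases, but jointly need a number of cases that is finite and at least doubly exponential in $k$.*

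Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

The strategy of extracting a line arrangement from other geometric objects follows Kratochvíl and Matoušek (1994) and McDiarmid and Müller (2013). The difficult arrangements themselves are classical. Our contribution is to force them through rankings of forecasts alone.

## 5 Discussion

For regular calibrated forecasts, the equality of crossing numbers is the two-forecast case of an equality of braids, which comes with a direction. For three forecasts, this describes the link between the two crossing patterns completely. No description that is checkable in polynomial time covers all $k$, unless $\mathrm P=\mathrm{NP}$.

The lower bounds concern constructed examples, and we make no claim about how often such patterns occur in applications. We also do not know the smallest $k$ for which an admissible pair fails to be attainable. Our results place it between 4 and 34.

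Finally, the proof of Theorem 3 uses only the distributions of the forecasts and their common mean. Under the same regularity condition, it therefore applies to the Lorenz and Murphy curves of mean-calibrated predictors of an outcome in $[0,1]$.

## Appendix A. Formal statements and proofs

### A.1 The flip rule

Given an initial and a final ranking, the *sorting pattern* first moves the eventual winner up to place 1, then the eventual runner-up to place 2, and so on. Its lists have a simple form. Each forecast is first overtaken by those that start behind it and end ahead, in the order of the final ranking. It then overtakes those that start ahead and end behind, in the reverse order of the initial ranking.

The next lemma is familiar from the theory of higher Bruhat orders. We include a proof.

**Lemma 1.** *A pattern in which no pair is exchanged twice can be turned by flips into the sorting pattern with the same initial and final rankings.*

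*Proof.* Let the eventual winner start in place $r$. It is never overtaken, so its letters are those of $d=s_{r-1}\cdots s_1$.

While the winner is in place $q$, any other letter $s_b$ has $b\ge q+1$ or $b\le q-2$. Commutations move the letters of the first kind to the end of the word, and those of the second kind to the front. The word becomes $u\,d\,v$, where $u$ contains only letters $s_b$ with $b\le r-2$.

For such a letter, commutations and one flip turn $s_b\,d$ into $d\,s_{b+1}$. Hence $d$ can be brought to the front. Induction on the remaining forecasts completes the proof. ∎

We next connect the two diagrams by a continuous deformation, which is an instance of the Hopf–Lax formula (Evans, 2010, Section 3.3). For $t\in[0,1]$ and $(c,\theta)\in\Gamma$, put
$$
z=(1-t)c+t\theta,\qquad p=\theta-c,\qquad U(z,t)=L(c)-\tfrac12c^2+\tfrac12tp^2 . \tag{A.1}
$$
For $0<t<1$, each $z\in[0,1]$ determines exactly one point of $\Gamma$. This point is continuous in $(z,t)$ and Lipschitz in $z$. At $t=0$ and $t=1$ the function $U$ is still well defined, because equality in (2.2) gives
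$$
U(z,0)=L(z)-\tfrac12z^2,\qquad U(z,1)=\tfrac12z^2-G(z).
$$
By compactness of $\Gamma$, the function $U$ is continuous on $[0,1]^2$. The functions $U_i(\cdot,t)$ rank the forecasts as the ROC diagram does when $t=0$, and as the Murphy diagram does when $t=1$.

For $0<t<1$ we have
$$
\partial_zU=p,\qquad \partial_tU=-\tfrac12p^2 . \tag{A.2}
$$
Indeed, $dL=\theta\,dc$ along $\Gamma$, so that $dU=p\,(dc+t\,dp)=p\,dz$ for fixed $t$. Furthermore, $U(z+hp,t+h)=U(z,t)+hp^2/2$, which together with the first identity yields the second.

**Lemma 2.** *Suppose that the ROC diagram is simple and there are no contacts. Fix $i\ne j$. For every $t\in[0,1]$, the zeros of $U_i(\cdot,t)-U_j(\cdot,t)$ consist of two end ties and crossings $z_e(t)$, one for each ROC crossing $e$ of the pair. Each $z_e$ is continuous, and the signs between the zeros do not depend on $t$. For $0<t<1$, we have $p_i\ne p_j$ at each crossing, and*
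$$
z_e'(t)=\tfrac12(p_i+p_j). \tag{A.3}
$$

*Proof.* We adapt the block argument in the proof of Theorem 2 of Dimitriadis et al. (2023). Let $\Delta=U_i-U_j$ and $Z=\Gamma_i\cap\Gamma_j$. The set $Z$ is compact and is ordered along either curve. At the abscissa that corresponds to $(c,\theta)\in Z$, the value of $\Delta$ is $L_i(c)-L_j(c)$, whatever $t$ is.

Since $0<\pi<1$, the curves avoid the corners $(0,1)$ and $(1,0)$. The points of $Z$ on the boundary of the square therefore form two disjoint segments, possibly degenerate, at $(0,0)$ and $(1,1)$. There $\Delta$ vanishes by (2.2), and these segments produce the end ties. At all other points of $Z$ the value is nonzero, as there are no contacts.

Every remaining abscissa lies inside an interval spanned by two consecutive points of $Z$. We claim that $\Delta(\cdot,t)$ is strictly monotone on this interval. For $0<t<1$, its derivative $p_i-p_j$ is continuous and has no zero inside. For $t\in\{0,1\}$, weak monotonicity follows by passing to the limit. If $\Delta$ were constant on a subinterval, then $Q_i=Q_j$ or $F_i=F_j$ somewhere inside, which would give an intermediate point of $Z$.

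Thus the interior of the interval contains a zero if and only if the two end values have strictly opposite signs. This condition does not involve $t$. The zero is then a crossing, and since it is unique, it depends continuously on $t$. The signs between zeros persist by continuity. Finally, (A.3) follows from (A.2) and the implicit function theorem. ∎

**Theorem 3.** *Every attainable pair is admissible.*

*Proof.* We first show that for $0<t<1$, a curve $U_l$ through a crossing $z$ of $U_i$ and $U_j$ crosses both of them there. Otherwise $z$ lies in an end tie, say the left one of $U_i$ and $U_l$. Then $\Gamma_i$ runs along a side of the square up to $z$. For any forecast, the inequalities $c,\theta\ge0$ give
$$
-\frac{z'}{1-t}\le p(z',t)\le\frac{z'}{t},
$$
and $p_i$ attains one of these bounds for all $z'\in[0,z]$. As $\int_0^z(p_j-p_i)\,dz'=0$, we obtain $p_j=p_i$ on $[0,z]$. This contradicts the assumption that $z$ is a crossing. The right end is treated in the same way.

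Call $t$ *critical* if two crossings with a common forecast have the same abscissa. By regularity, 0 and 1 are not critical. At noncritical times the diagram is simple, and by Lemma 2 and (P) its pattern is locally constant.

If a crossing of $i,j$ meets a crossing of $i,l$, their velocities differ by $(p_j-p_l)/2$. This is nonzero, because $j$ and $l$ cross there too. Critical times are therefore isolated. Since they form a closed set, there are finitely many.

At a critical time $t_0$, group the crossings by the point of the plane at which they occur. A group consists of one crossing for each pair from some set of $m\ge2$ forecasts. Different groups at the same abscissa have no forecast in common. After commutations, the words just before and just after $t_0$ are thus products of blocks, one for each group, in the same order. Each block reverses $m$ consecutive places and exchanges every pair once.

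Label the forecasts of a group so that $p_1>\dots>p_m$. This is their ranking on entering the block. By (A.3), just after $t_0$ each of them meets the others in decreasing order of label. These are the lists of the sorting pattern. By Lemma 1, the earlier block can be flipped into the later one. Passing through all critical times proves the theorem. ∎

### A.2 Sharpness of the flip rule

For $m\ge1$, a *slide* is one of the replacements
$$
s_as_{a+1}s_a^m\ \longrightarrow\ s_{a+1}^ms_as_{a+1},
\qquad
s_a^ms_{a+1}s_a\ \longrightarrow\ s_{a+1}s_as_{a+1}^m .
$$
A slide consists of $m$ successive flips.

**Theorem 4.**

*(a) If $M$ arises from $R$ by slides applied to disjoint blocks of consecutive letters, then $(R,M)$ is attainable.*

*(b) For $k\le3$, a pair is attainable if and only if it is admissible.*

*(c) A real function $\Phi$ of patterns satisfies $\Phi(R)\ge\Phi(M)$ for all attainable pairs if and only if no flip increases it. Equality holds for all attainable pairs if and only if $\Phi$ depends only on the initial ranking and the positive braid.*

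*Proof.* For part (a), we draw the pattern with smooth functions and then add a common convex function, a device also used by Dobbins et al. (2014).

Choose disjoint closed intervals in $(0,1)$, called *sites*, from left to right. There is one site for each slide and one for each letter outside the slides. Between sites, $f_i$ is constant and equal to the current place of forecast $i$. Near the ends of $[0,1]$, multiply all $f_i$ by a common smooth factor that is positive in $(0,1)$ and equals $c^2$ near 0 and $(1-c)^2$ near 1.

At the site of a single letter $s_a$, two functions exchange heights within $[a,a+1]$, with one transversal crossing at the centre. Functions that are not involved in a site stay constant on it. Let $r>0$ be smaller than the half-length of every site.

At the site of a slide of the first kind, let $A,B,C$ enter in places $a,a+1,a+2$. Let $c_0$ be the centre of the site and $J=[c_0-r,c_0+r]$. Choose the three functions with values in $[a,a+2]$ so that they leave in the required places, are pairwise distinct outside $J$, and satisfy
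$$
f_A(c)=a+1+(c-c_0),\qquad f_B(c)=f_C(c)=a+1\qquad(c\in J).
$$
Let $\Lambda-1$ bound all $|f_i'|$ and $|f_i''|$, and fix $\varepsilon>0$ with $\varepsilon(1+2\Lambda)<r$.

Now add $\delta\varphi$ to $f_C$, where $\varphi$ is smooth and supported inside the site. Outside $J$ we require $\varphi\cdot(f_C-f_B)\ge0$. In $J$ we require that $\varphi$ have exactly $m$ zeros, all simple and all in $(c_0+\varepsilon/8,\ c_0+3\varepsilon/8)$. For slides of the second kind, use the mirror image of this construction.

For small $\delta>0$, the $f_i$ form a simple diagram with pattern $R$ and transversal crossings, and their first two derivatives are bounded by $\Lambda$. Put
$$
L_i(c)=\tfrac12c^2+\varepsilon f_i(c).
$$
Then $L_i'$ increases strictly from 0 to 1. We obtain calibrated forecasts with $\pi=1/2$, with ROC pattern $R$, and without contacts. The end ties are single points for all $t$.

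In (A.1) we have $p_i=\varepsilon f_i'(c)$ and $|c-z|\le\varepsilon\Lambda$. By (A.3), no crossing moves by more than $\varepsilon\Lambda$, so each stays in its site. At a slide, all values of $c$ that enter (A.3) lie in $J$. For a slide of the first kind this gives $p_A=\varepsilon$, $p_B=0$ and $p_C=O(\delta)$.

The two crossings of $A$ therefore end at $c_0+\varepsilon/2+O(\delta)$, while the $m$ crossings of $B$ and $C$ move by $O(\delta)$. For small $\delta$, the latter come first in the Murphy diagram. The two crossings of $A$ remain distinct, since otherwise $B$ and $C$ would meet there. Hence the Murphy diagram is simple and has pattern $M$.

For part (b), necessity is Theorem 3. For $k\le2$ there are no flips, and (a) applies. Let $k=3$, so that there are no commutations, and consider a sequence of flips. Call the position of the middle letter of a flip its *centre*.

A flip centred at $x$ changes the letter at $x$ from $s_2$ to $s_1$. A flip centred at $x\pm1$ changes that letter from $s_1$ to $s_2$. Therefore:

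> Between any two flips with centres in $\{x-1,x+1\}$, there is a flip centred at $x$.

Suppose that some centre $x$ is used twice, and consider two successive uses. Between them lie flips centred at $x-1$ and at $x+1$, and between these lies another flip centred at $x$. This is a contradiction, so each centre is used at most once.

It also follows that if $x-1$ and $x+1$ are centres, then $x$ is used between them. Hence each maximal run of consecutive centres is executed from left to right or from right to left, and different runs affect disjoint positions. A run of $m$ centres executed from left to right turns $s_1s_2s_1^m$ into $s_2^ms_1s_2$. The other direction gives the other slide. Now (a) applies.

Part (c) follows from Theorem 3 and from (a) applied to single flips. ∎

### A.3 Encoding line arrangements

For $x,y\in(0,1)$ and $\pi=1/2$, let $X(x,y)$ be the following forecast. Given a non-event, it equals 0 with probability $1-x$. Given an event, it equals 1 with probability $1-y$. Otherwise it equals $y/(x+y)$. This forecast is calibrated, and Table 1 shows three examples.

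**Lemma 5.**

*(a) Suppose that the $x_i$ are distinct and the $y_i$ are distinct. Then the forecasts $X(x_i,y_i)$ have a simple Murphy diagram. Its pattern is the sorting pattern from the ranking by $x_i$ to the ranking by $y_i$.*

*(b) Let affine functions $g_1,\dots,g_k$ form a simple diagram with pattern $R$ and without end ties. Let $M$ be the sorting pattern with the same initial and final rankings. Then $(R,M)$ is attained by forecasts of the form $X(x_i,y_i)$ on some data set.*

*Proof.* For part (a), the Murphy curve of $X(x,y)$ is $\min\{\theta x,(1-\theta)y\}$. If $x_i<x_j$, curves $i$ and $j$ meet in $(0,1)$ if and only if $y_i>y_j$. They then cross once, at $\theta/(1-\theta)=y_j/x_i$, on the ascending branch of $i$ and the descending branch of $j$.

So each forecast is first overtaken, in increasing order of $y$, and then overtakes others, in decreasing order of $x$. These are the lists of the sorting pattern. A triple crossing would require two ascending or two descending branches to meet, which is impossible.

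For part (b), a small perturbation makes all coefficients rational without changing the pattern. After subtracting a common constant, we can write
$$
g_i(\tau)=-\frac{1-\tau}{x_i}-\frac{\tau}{y_i}
$$
with rational $x_i,y_i\in(0,1)$.

Let $u$ be the false alarm rate and $v$ one minus the hit rate. In these coordinates, the ROC curve of $X(x_i,y_i)$ is the polygon through $(1,0)$, $(x_i,0)$, $(0,y_i)$ and $(0,1)$. The parts on the axes produce only end ties. The injective map
$$
(u,v)\mapsto\Big(\frac{v}{u+v},\ -\frac{1}{u+v}\Big)
$$
takes the middle segment onto the graph of $g_i$, traversed from left to right. Both diagrams initially rank by $x_i$. Hence the ROC diagram is simple, and by (P) it has pattern $R$.

A contact would lie on two middle segments. These meet only in their interiors and with different slopes, so there are no contacts. Part (a) gives the Murphy pattern. Since all probabilities are rational, the forecasts can be realized on a data set. ∎

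**Lemma 6.** *Let $A,B,C,D$ be calibrated forecasts, and let $I\subset[0,1]$ be a closed interval. Suppose that $L_A<L_B$ only to the left of $I$, that $L_C<L_B$ only to the right of $I$, and that $L_D\le\min(L_A,L_C)$. Suppose also that, at some $\theta$, the Murphy curves of $A$ and $C$ lie strictly below that of $B$. Then there is an affine function $\ell$ with*
$$
L_D\le\ell<L_B\quad\text{on } I .
$$
*For a data set of size $N$, the graph of $\ell$ can be taken through two points of $\{0,1/N,\dots,1\}^2$.*

*Proof.* Put $\lambda(c)=c\theta-G_B(\theta)$, so that $\lambda\le L_B$ by (2.2). Choose $a$ and $b$ with $(a,\theta)\in\Gamma_A$ and $(b,\theta)\in\Gamma_C$. Then
$$
L_A(a)=a\theta-G_A(\theta)<\lambda(a)\le L_B(a),
$$
so $a$ lies to the left of $I$. Likewise $L_C(b)<\lambda(b)$, and $b$ lies to the right of $I$.

Let $\ell$ be the line through $(a,L_A(a))$ and $(b,L_C(b))$. On $[a,b]$ we have $\ell<\lambda\le L_B$, and $L_D\le\ell$ by convexity. For a data set, the two points can be chosen as vertices of the graphs of $L_A$ and $L_C$, whose coordinates are multiples of $1/N$. ∎

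A *wiring diagram* $w$ is a pattern on $n$ curves, initially ranked $1,\dots,n$, that exchanges each pair exactly once. It is *stretchable* if it is the pattern of $n$ affine functions.

From $w$ we build a pattern $R(w)$ on $4n+2$ forecasts. The initial ranking is
$$
E,\ (D_1,A_1,B_1,C_1),\ \dots,\ (D_n,A_n,B_n,C_n),\ E',
$$
and we call the groups of four *bundles*. The word has five phases.

1. Each $B_j$ overtakes $A_j$.
2. $E'$ overtakes all other forecasts.
3. The bundles are exchanged according to $w$. In each exchange, the members of the rear bundle, one after another, overtake all members of the front bundle.
4. All members of all bundles overtake $E$.
5. Each $C_j$ overtakes $A_j$ and then $B_j$.

No pair is exchanged twice, and the final ranking does not depend on $w$. Let $M_n$ be the sorting pattern with the same initial and final rankings. By Lemma 1, the pair $(R(w),M_n)$ is admissible for every $w$.

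**Theorem 7.** *The pair $(R(w),M_n)$ is attainable if and only if $w$ is stretchable. In this case it is attained on a data set, by forecasts with three values each. If it is attained on a data set of size $N$, then $w$ is the pattern of $n$ lines that each pass through two points of $\{0,1/N,\dots,1\}^2$.*

*Proof.* Suppose that $w$ is the pattern of affine functions $h_1,\dots,h_n$. After rescaling the abscissa, all their crossings lie in $(0.4,0.6)$. Assign to $D_j,A_j,B_j,C_j$ the functions
$$
h_j-3\delta,\qquad h_j+\delta\big(\tau-\tfrac14\big),\qquad h_j,\qquad h_j+\delta(8-10\tau),
$$
and to $E$ and $E'$ the functions $H(\tau-0.7)$ and $H(0.3-\tau)$. Take $\delta>0$ small and $H$ large.

Crossings within bundles occur at $1/4$, $3/4$ and $4/5$. Crossings between bundles occur near those of the $h_j$. The lines $E'$ and $E$ cross the bundles near 0.3 and 0.7, respectively, and they cross each other at $1/2$, below all other lines. The diagram is simple and has the lists of $R(w)$, so Lemma 5(b) applies.

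Conversely, suppose that the pair is attained. Write $[X,X']$ for the abscissa of the unique ROC crossing of $X$ and $X'$. Let $I_j$ be the interval from $[A_j,B_j]$ to $[B_j,C_j]$.

In $M_n$, the forecast $B_j$ is behind both $A_j$ and $C_j$ when these two cross. It is strictly behind, because the diagram is simple. Lemma 6 therefore yields affine functions $\ell_j$ with
$$
L_{D_j}\le\ell_j<L_{B_j}\quad\text{on } I_j . \tag{A.4}
$$

All crossings of $B_j$ in phase 3 lie in $I_j$. The same holds for any crossing $c$ of $D_j$ in phase 3, because the lists of $B_j$, $E'$, $D_j$ and $E$ give
$$
[A_j,B_j]<[E',B_j]<[E',D_j]<c<[E,D_j]<[E,B_j]<[B_j,C_j].
$$

For $i<j$, put $\alpha_{ij}=[B_i,D_j]$ and $\beta_{ij}=[D_i,B_j]$. Both points lie in $I_i\cap I_j$, and $\alpha_{ij}<[B_i,B_j]<\beta_{ij}$. By (A.4),
$$
\ell_i<L_{B_i}=L_{D_j}\le\ell_j\ \text{ at }\alpha_{ij},
\qquad
\ell_j<L_{B_j}=L_{D_i}\le\ell_i\ \text{ at }\beta_{ij}.
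$$
Hence $\ell_i$ has the larger slope, and the two lines cross at a point $\xi_{ij}\in(\alpha_{ij},\beta_{ij})$.

Now let $i<j<l$. There are two cases.

- Suppose that $j$ meets $i$ before $l$ in $w$. The crossings $\beta_{ij}$ and $\alpha_{jl}$ both lie on $B_j$, so $\beta_{ij}<\alpha_{jl}$. Thus $\xi_{ij}<\xi_{jl}$.
- Suppose that $j$ meets $l$ before $i$. The crossings $\beta_{jl}$ and $\alpha_{ij}$ both lie on $D_j$, so $\beta_{jl}<\alpha_{ij}$. Thus $\xi_{jl}<\xi_{ij}$.

Both in $w$ and among the lines, the crossing of $i$ and $l$ lies between the other two. The lines therefore form a simple diagram with the lists of $w$, and $w$ is stretchable by (P). The claim for data sets follows from the last part of Lemma 6. ∎

The converse direction did not use the absence of contacts, nor any bound on the number of forecast values.

### A.4 Lower bounds

Wiring diagrams encode simple arrangements of pseudolines. A simple projective arrangement of $n+1$ pseudolines yields a wiring diagram on $n$ curves when one member is sent to infinity, and the diagram is stretchable exactly if the arrangement is. We use four known results; Felsner and Goodman (2017) survey this area.

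- **(K1)** There is a nonstretchable simple projective arrangement of nine pseudolines (Ringel, 1956), and hence a nonstretchable wiring diagram with $n=8$.
- **(K2)** Stretchability of simple arrangements is not characterized by finitely many forbidden subarrangements (Bokowski and Sturmfels, 1989; Björner et al., 1999, Section 8.3). Hence, for every $m$, there is a nonstretchable wiring diagram whose restrictions to at most $m$ curves are all stretchable.
- **(K3)** Deciding whether a wiring diagram is stretchable is $\exists\mathbb R$-complete (Mnëv, 1988; Shor, 1991; see Matoušek, 2014).
- **(K4)** For some $\gamma'>0$ and all large $n$, there are $n$ points in the plane, no three collinear, such that every integer configuration with the same orientations of all triples has a coordinate of absolute value at least $2^{2^{\gamma'n}}$ (Goodman et al., 1989).

**Theorem 8.**

*(a) For every $k\ge34$, there is an admissible pair on $k$ forecasts that is not attainable.*

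*(b) For every $m$, there is an admissible pair that is not attainable, although its restriction to any $m$ forecasts is.*

*(c) Deciding whether an admissible pair is attainable is $\exists\mathbb R$-hard. If only forecasts with finitely many values are allowed, the problem is $\exists\mathbb R$-complete.*

*(d) There is a $\gamma>0$ such that, for all large $k=4n+2$, some pair $(R,M)$ on $k$ forecasts has the following properties. It is attained on a data set, but on none of size less than $2^{2^{\gamma k}}$. However, $R$ is the ROC pattern of a data set of size $O(k^5)$, and $M$ is the Murphy pattern of a data set of size $2k+2$.*

*In all these examples and hard instances, any two curves cross at most once.*

*Proof.* For part (a), Theorem 7 and (K1) settle $k=34$. For larger $k$, append forecasts that stay in the last places, and note that restrictions of attainable pairs are attainable.

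For part (b), take $w$ from (K2). Any $m$ forecasts are contained in the union of $\{E,E'\}$ and at most $m$ bundles. The restriction of $(R(w),M_n)$ to this union has the lists of $(R(w'),M_{n'})$, where $w'$ is the restriction of $w$ to the corresponding $n'\le m$ curves. It is attainable by Theorem 7.

In part (c), hardness of both versions follows from Theorem 7 and (K3). For membership, we show that regular forecasts with finitely many values can be replaced by forecasts with polynomially many values.

Let $\Theta$ consist of the abscissae of the Murphy crossings, each with a nearby point on either side. Call 0, 1, the abscissae of the ROC crossings, and the endpoints of the ROC end ties *special*. Form a grid in $[0,1]$ from

- the special points;
- a point on either side of each, so close that no kink of any $L_i$ and no other special point intervenes;
- a maximizer of $c\theta-L_i(c)$ for each $i$ and each $\theta\in\Theta$.

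Replace each $L_i$ by its linear interpolant on this grid. The sign of each $L_i-L_j$ is unchanged everywhere. One-sided derivatives are unchanged at special points, and also inside end ties, where the slope is 0 or 1. So the ROC pattern is the same, and there are still no contacts.

By Lemma 2, each pair has as many Murphy crossings as before. The $G_i$ are unchanged on $\Theta$, so these are exactly the old crossings, and no third curve passes through any of them. The new forecasts thus attain the same pair.

Their vertices form a real witness of polynomial size, which can be checked with polynomially many arithmetic operations and comparisons. Problems with such a real verification algorithm belong to $\exists\mathbb R$ (Erickson et al., 2020).

For part (d), rotate the points in (K4) so that their first coordinates are distinct, and read each point as the slope and intercept of a line. After rescaling the abscissa, these lines define a stretchable wiring diagram $w$. By Theorem 7, the pair $(R,M)=(R(w),M_n)$ is attained on a data set.

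For three lines with ordered slopes, the order of the crossings on the middle line determines the orientation of the three (slope, intercept) points. Every realization of $w$ therefore has the orientations in (K4).

Suppose that a data set of size $N$ attains the pair. Scale the lines from Theorem 7 by $N$ in both coordinates. The slope and intercept of each line are then fractions with a common denominator at most $N$ and numerators at most $N^2$ in absolute value. Multiplying by the product of the $n$ denominators gives integer points with coordinates at most $N^{n+1}$ in absolute value. Hence
$$
\log_2N\ge \frac{2^{\gamma'n}}{n+1},
$$
which proves the lower bound.

To realize $M$ alone, take $k+1$ events and $k+1$ non-events. Apply Lemma 5(a), with $(k+1)x_i$ and $(k+1)y_i$ equal to the initial and final places of forecast $i$.

To realize $R$ alone, let its word have $m<k^2$ letters. For $1\le j\le m+1$, let $\rho_j(i)$ be the place of forecast $i$ after $j-1$ letters, and put $\rho_0=\rho_{m+2}=0$. The $j$th increment of the sequence $kj^2+\rho_j(i)$ lies between $2k(j-1)$ and $2kj$. The increments are thus nonnegative, nondecreasing, and at most $b=2k(m+2)$.

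Take $N=(m+2)b=O(k^5)$ cases, half of them events. Let forecast $i$ split the cases into $m+2$ groups of size $b$, with these increments as event counts, and predict the group frequencies. Then $NL_i$ is the linear interpolant of the values $kj^2+\rho_j(i)$ at the points $j/(m+2)$. The ROC pattern is therefore $R$. ∎
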